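\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[a4paper,margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\Cs}{\mathsf C}
\newcommand{\Is}{\mathsf I}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Stability of sparse backward smoothers]{On the stability of sparse backward smoothers with dependent particles and non-compact states}
\author{Claude}
\date{Autonomous unpublished manuscript}

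\begin{abstract}
Particle smoothers of linear cost replace the full backward kernel by a sparse or MCMC-based random matrix. Dau and Chopin proved a non-asymptotic stability theorem for such smoothers, restricted to the bootstrap filter with multinomial resampling and to strongly mixing models. We prove a theorem that contains theirs and needs neither restriction. In strongly mixing models, it covers guided and auxiliary filters; residual, stratified and shuffled systematic resampling; and particles coupled in pairs. It also covers stable Gaussian autoregressions with unbounded test functions, and in particular every stable linear Gaussian model with bounded observations. There, a single Metropolis--Hastings move per particle gives a stable smoother, whereas pure rejection sampling has infinite expected cost. The support condition of Dau and Chopin is needed only on average and only at some times. The bound holds for all horizons and particle numbers, on-line and off-line, and its order is optimal.
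\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Smoothing in a state-space model means computing expectations under the law $\Q_T$ of a hidden Markov trajectory $X_{0:T}$ given the observations. The functions of main interest are additive:
\begin{equation}\label{eq:add}
\varphi(x_{0:T})=\psi_0(x_0)+\sum_{t=1}^T\psi_t(x_{t-1},x_t).
\end{equation}
A particle filter supplies $N$ points at each time. A sequence of $N\times N$ stochastic matrices, the backward kernels, then says how to join these points into trajectories. Following the ancestors (genealogy tracking) is cheap but degenerates as $T$ grows. The forward filtering backward smoothing (FFBS) kernel of Godsill et al.\ (2004) is stable but costs $O(N^2)$ per step. Between the two lie the PaRIS kernel of Olsson and Westerborn (2017), the MCMC kernels of Bunch and Godsill (2013), and the coupling kernels of Dau and Chopin (2023).

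\subsection{State of the art}\label{sec:sota}

Dau and Chopin (2023), henceforth DC, treat all these kernels in their Theorem 2.2. (We use the numbering of their arXiv version.) They consider the bootstrap filter with multinomial resampling, with transition densities and potentials bounded above and away from zero. They ask that two independent draws $J,J'$ from row $n$ of the kernel at time $t$ satisfy the \emph{support condition}
\begin{equation}\label{eq:support}
\P(J\ne J'\mid X_{t-1}^{1:N},X_t^n)\ge\varepsilon\quad\text{for all }t,n.
\end{equation}
Their conclusion is that the smoother $\Q_T^N$ satisfies
\begin{equation}\label{eq:DC}
\E\big[(\Q_T^N\varphi-\Q_T\varphi)^2\big]\le \frac CN\Big(1+\sqrt{T/N}\Big)^2\sum_{t=0}^T\|\psi_t\|_\infty^2,
\end{equation}
and that the mean squared error for a single marginal is $O(1/N)$ uniformly in $T$. To our knowledge, this remains the best finite-sample stability result for sparse and MCMC kernels. It leaves four problems.

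First, the particles must be conditionally i.i.d.\ and must come from the bootstrap filter. DC name this as the main limitation of their analysis. Their proof conditions on all particle positions and uses that the rows are then independent with FFBS means, which is false for other resampling schemes.

Second, the lower bound on the transition density excludes Gaussian dynamics. Where that bound holds, rejection sampling already has linear expected cost (Douc et al., 2011). The case for MCMC kernels is strongest on $\R^d$, where PaRIS with pure rejection sampling has infinite expected cost (DC, Proposition 2), and there \eqref{eq:DC} is not available.

Third, \eqref{eq:support} does not suit either extension. With dependent particles it does not imply stability (Section~\ref{sec:stab}). With Gaussian dynamics it fails even for FFBS (Section~\ref{sec:iid}).

Fourth, DC ask whether the factor $(1+\sqrt{T/N})^2$ can be removed.

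\subsection{Structure and contribution}

Section~\ref{sec:general} states our main result, Theorem~\ref{thm:main}. It replaces conditional independence by moment conditions, strong mixing by a drift condition together with tightness of the filter, and \eqref{eq:support} by a local variance inequality. Proposition~\ref{prop:lower} shows that both terms of the bound are needed, so the answer to the fourth question is negative.

Section~\ref{sec:apps} verifies the assumptions, first in the framework of DC, then for dependent particles, and finally for Gaussian autoregressions. Corollary~\ref{cor:all} collects the resulting statements, in which no assumption on the behaviour of the particles remains. Section~\ref{sec:conclusion} says what is left open. Proofs are in the Supplement.

\subsection{Related work}

Finite-sample bounds for FFBS under strong mixing are due to Del Moral et al.\ (2010), Douc et al.\ (2011) and Dubarry and Le Corff (2013). For PaRIS, linear growth of the \emph{asymptotic} variance was proved by Olsson and Westerborn (2017). Gloaguen et al.\ (2022) extended it to auxiliary filters, and Mastrototaro et al.\ (2024) to occasional backward sampling. These works also assume strong mixing.

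On non-compact spaces, Whiteley (2013) bounds the asymptotic variance of the filter, and Jasra (2015) that of FFBS. Del Moral and Gerber (2026) give finite-sample bounds for the filter with logarithmic losses. Del Moral, Gerber and Jasra (2026a) obtain the time-uniform rate $N^{-1/2}$ for time-homogeneous models and conditionally independent particles. Their path estimates concern the genealogical tree and deteriorate with its depth.

Several of our tools are borrowed. The telescoping decomposition of the error is classical (Del Moral, 2004, Chapter 7), and Dubarry and Le Corff (2013) split it into a martingale and a remainder. Lemmas~\ref{lem:h} and~\ref{lem:forget} are variants of the estimates of Whiteley (2013). Adding a small multiple of a Lyapunov function to obtain a contraction is the device of Hairer and Mattingly (2011). Localising a fraction of the particles, and writing normalising constants as products of mean-one factors, both appear in Del Moral, Gerber and Jasra (2026a,b). That backward paths must be able to separate is the insight of Olsson and Westerborn (2017) and DC. The main new step is Lemma~\ref{lem:contract}, which shows that products of the random kernels contract a weighted empirical variance, without using any independence.

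\section{A general stability theorem}\label{sec:general}

\subsection{Notations and Feynman--Kac model}

Let $M_t(x,\dd x')=m_t(x,x')\lambda(\dd x')$ be Markov kernels, $G_t$ positive potentials, and $Q_t(x,\dd x')=M_t(x,\dd x')G_t(x')$. The smoothing distribution is
\[
\Q_T(\dd x_{0:T})\propto \mathbb M_0(\dd x_0)G_0(x_0)\prod_{t=1}^TQ_t(x_{t-1},\dd x_t).
\]
We fix a finite function $v\ge1$ and put $\Cs_r=\{v\le r\}$. The state space, $\lambda$ and $v$ may depend on $t$, and we suppress this index. A single constant $K\ge1$ serves in all the assumptions.

\begin{assumption}\label{as:model}
There are numbers $a_r\in(0,1]$ and $\delta_r$, with $\delta_r\to0$ as $r\to\infty$, such that for all $t$ and $r\ge1$:
\begin{enumerate}
\item[(a)] $m_t\le K$, $G_t\le K$, $M_tv\le Kv$, $\mathbb M_0v\le K$ and $\lambda(\Cs_K)\ge1/K$;
\item[(b)] $G_t\ge a_r$ on $\Cs_r$, and $m_t\ge a_r$ on $\Cs_r\times\Cs_r$;
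\item[(c)] $Q_tv\le\delta_rv$ outside $\Cs_r$.
\end{enumerate}
\end{assumption}

We call the model \emph{strongly mixing} if $m_t$ and $G_t$ are bounded above and away from zero, uniformly in $t$. This is the setting of DC, and it satisfies Assumption~\ref{as:model} with $v\equiv1$. Test functions are measured by
\[
\|\psi\|_v=\sup_{x,x'}\frac{|\psi(x,x')|}{(v(x)\vee v(x'))^{1/32}},
\]
which is the supremum norm when $v\equiv1$.

\subsection{Particles and backward kernels}

An algorithm produces at time $t$ particles $X_t^{1:N}$, weights $\omega_t^{1:N}>0$ and, for $t\ge1$, an $N\times N$ stochastic matrix $B_t$. These are adapted to a filtration $(\F_t)$, with $\F_{-1}$ trivial. We write $\E_t$, $\P_t$ and $\Var_t$ when conditioning on $\F_t$. Put
\[
\ell_t=\frac1N\sum_n\omega_t^n,\qquad W_t^n=\frac{\omega_t^n}{N\ell_t},\qquad \mu_t=\sum_nW_t^n\delta_{X_t^n},
\]
and, for $s\le t$,
\[
Z_{s:t}=\ell_{s+1}\cdots\ell_t,\qquad B_{s:t}=B_t\cdots B_{s+1},\qquad Q_{s:t}=Q_{s+1}\cdots Q_t .
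\]

Given $\F_T$, draw $\I_T$ according to $W_T$ and then $\I_{t-1}\sim B_t(\I_t,\cdot)$ for $t=T,\dots,1$. The smoother $\Q_T^N$ is the conditional law of $(X_0^{\I_0},\dots,X_T^{\I_T})$. For additive $\varphi$, the quantity $\Q_T^N\varphi$ is computed on-line (DC, Algorithm 3). The off-line estimator $\widehat\Q_T^N$ is the empirical measure of $N$ conditionally independent draws from $\Q_T^N$.

For a function $g(j,x)$ of an old index and a new state, set
\[
\Gamma_t^Ng=\frac1N\sum_{n,j}\omega_t^nB_t(n,j)\,g(j,X_t^n),\qquad
\Gamma_tg=\sum_jW_{t-1}^j\int Q_t(X_{t-1}^j,\dd x)\,g(j,x).
\]
At $t=0$ there is no index $j$, and $\Gamma_0^Ng=N^{-1}\sum_n\omega_0^ng(X_0^n)$, $\Gamma_0g=\mathbb M_0(G_0g)$.

\begin{assumption}\label{as:algo}
For all $t$ and all $\F_{t-1}$-measurable functions $g$:
\begin{enumerate}
\item[(a)] $\E_{t-1}[\Gamma_t^Ng]=\Gamma_tg$ if $g\ge0$;
\item[(b)] $\Var_{t-1}(\Gamma_t^Ng)\le K\,\Gamma_t(g^2)/N$ if the right-hand side is finite;
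\item[(c)] $\E_{t-1}[N^{-1}\sum_nB_t(n,j)]\le KW_{t-1}^j$ for all $j$, if $t\ge1$.
\end{enumerate}
\end{assumption}

The next assumption concerns the filter alone. It is trivial if $v\equiv1$ and the weights are bounded below, and Section~\ref{sec:gauss} proves it for Gaussian autoregressions. Let
\[
\Omega_t=\{\mu_t(v)\le K,\ \ell_t\ge1/K\},
\]
and let $\Omega_{-1}$ be the sure event.

\begin{assumption}\label{as:tight}
For all $t$, $\P(\Omega_t^c)\le KN^{-4}$ and $\E[\max_nv(X_t^n)]\le KN$.
\end{assumption}

\subsection{Stability}\label{sec:stab}

Condition \eqref{eq:support} is not enough in this generality. Run genealogy tracking with $N/2$ particles, store each particle twice, and let each row give mass $1/2$ to each copy of its ancestor. Assumption~\ref{as:algo} holds, and so does \eqref{eq:support} with $\varepsilon=1/2$. Yet the output is that of genealogy tracking.

The trouble is that the two copies always carry the same information. We ask instead that the rows average over a fixed share of the variance of \emph{any} vector $f\in\R^N$. For a vector $\pi$ of non-negative weights on the particles at time $t$, put $\Is_r=\{j:X_t^j\in\Cs_r\}$ and
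\[
\V(\pi,f)=\min_{\theta\in\R}\sum_j\pi_j(f_j-\theta)^2,\qquad
\V_r(\pi,f)=\min_{\theta\in\R}\sum_{j\in\Is_r}\pi_j(f_j-\theta)^2 .
\]
Fix positive numbers $(\varepsilon_r)_{r\ge2K}$. A pair of times $t<\tau$ is \emph{splitting} if, on $\Omega_t$,
\begin{equation}\label{eq:split}
\E_t\Big[Z_{t:\tau}\sum_nW_\tau^n\,\V_r\big(B_{t:\tau}(n,\cdot),f\big)\Big]\ge\varepsilon_r\,\V_r(W_t,f)
\end{equation}
for every $\F_t$-measurable $f$ and every $r\ge2K$ such that $N\ge1/\varepsilon_r$. This is an average over the rows, and it ignores the particles outside $\Cs_r$.

\begin{assumption}\label{as:split}
There is an integer $k$ such that every interval $\{s,\dots,s+k\}\subset\{0,\dots,T\}$ contains a splitting pair.
\end{assumption}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:split}, there is a constant $C$, depending only on $K$, $k$, $(a_r)$, $(\delta_r)$ and $(\varepsilon_r)$, such that for all $N$, $T$ and $\varphi$ of the form \eqref{eq:add},
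\begin{equation}\label{eq:main}
\E\big[(\Q_T^N\varphi-\Q_T\varphi)^2\big]\le\frac CN\sum_{t=0}^T\|\psi_t\|_v^2+\frac C{N^2}\Big(\sum_{t=0}^T\|\psi_t\|_v\Big)^2 .
\end{equation}
The same bound holds for $\widehat\Q_T^N\varphi$.
\end{thm}

By the Cauchy--Schwarz inequality, \eqref{eq:main} with $v\equiv1$ implies \eqref{eq:DC}. With one non-zero $\psi_t$, it gives the marginal bound $C/N$. The horizon itself does not appear, so a function with $p$ non-zero terms of unit norm has mean squared error $O(p/N+p^2/N^2)$ for every $T$.

The second term of \eqref{eq:main} is a squared bias. An upper bound of order $T/N$ on the bias of FFBS is well known (Del Moral et al., 2010). An elementary example shows that neither term can be reduced by a choice of kernel.

\begin{prop}\label{prop:lower}
Let the $X_t$ be i.i.d.\ uniform on $\{0,1\}$, let $G_t(x)=1+x$, and let $\psi_t=b_tx_t$ with $b_t\ge0$. For all kernels in the framework of DC (recalled in Section~\ref{sec:iid}) and all $N,T$,
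\[
\E\big[(\Q_T^N\varphi-\Q_T\varphi)^2\big]\ge\frac1{16N}\sum_tb_t^2+\frac1{256N^2}\Big(\sum_tb_t\Big)^2 .
\]
In particular, the factor $(1+\sqrt{T/N})^2$ cannot be dropped from \eqref{eq:DC}.
\end{prop}

\section{Filters, kernels and models}\label{sec:apps}

Assumption~\ref{as:model} is in force throughout this section. The initial particles are i.i.d.\ from $\mathbb M_0$, with weights $G_0(X_0^n)$. Enlarging $K$ preserves Assumptions~\ref{as:model}--\ref{as:tight}, and we do so without comment. No constant depends on $N$ or $T$. We write
\[
P_x(j)\propto W_{t-1}^jm_t(X_{t-1}^j,x)
\]
for the FFBS row of a particle located at $x$ at time $t$.

\subsection{Conditionally independent particles}\label{sec:iid}

The \emph{framework of DC} (their Theorem 2.1) is the bootstrap filter with multinomial resampling, together with two conditions. Given $\F_{t-1}$, the pairs $(X_t^n,B_t(n,\cdot))$ are i.i.d., with a law that depends only on $X_{t-1}^{1:N}$. Moreover, the mean of $B_t(n,\cdot)$ given $\F_{t-1}$ and $X_t^n$ is $P_{X_t^n}$.

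One example is their coupling kernel ITR (DC, Algorithm 7), which needs no density evaluation. It draws two ancestors for each $n$, couples their moves, and keeps one of the two outcomes at random. The row is uniform on both ancestors if the moves meet, and is concentrated on the ancestor of the retained outcome otherwise. We call a coupling of $M_t(x,\cdot)$ and $M_t(y,\cdot)$ \emph{locally successful} if its meeting probability is bounded away from zero on each set $\Cs_r\times\Cs_r$, uniformly in $t$.

\begin{prop}\label{prop:iid}
In the framework of DC, Assumption~\ref{as:algo} holds. Let $J,J'$ be independent draws from $B_{t+2}(1,\cdot)$. The pair $(t,t+2)$ is splitting as soon as, for a constant $\varepsilon>0$,
\begin{equation}\label{eq:avg}
\P_t(J\ne J')\ge\varepsilon\quad\text{on }\Omega_t .
\end{equation}
The kernel ITR satisfies \eqref{eq:avg} for large $N$ if its coupling is locally successful and its two ancestors differ with conditional probability bounded away from zero.
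\end{prop}

Since \eqref{eq:support} implies \eqref{eq:avg}, Theorem~\ref{thm:main} contains Theorem 2.2 of DC. The averaging matters. For a scalar linear Gaussian autoregression with non-zero coefficient, $P_x$ concentrates on one index as $x\to\infty$. By Jensen's inequality, the left-hand side of \eqref{eq:support} is at most $1-\sum_jP_{X_t^n}(j)^2$. Hence no kernel of the framework satisfies \eqref{eq:support} in that model.

\subsection{Auxiliary filters and other resampling schemes}\label{sec:aux}

Consider the following form of the auxiliary filter (Pitt and Shephard, 1999). At time $t$, choose $\F_{t-1}$-measurable selection probabilities $p_j$ and a proposal density $q_t$ with
\[
1/K\le p_j/W_{t-1}^j\le K,\qquad m_t(x,x')G_t(x')/K\le q_t(x,x')\le Km_t(x,x').
\]
The bootstrap choice is $p=W_{t-1}$, $q_t=m_t$. In a strongly mixing model, the locally optimal proposal and the fully adapted filter also qualify.

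Draw ancestors $A^{1:N}$ whose offspring counts $N_j$ satisfy, for all $f$,
\begin{equation}\label{eq:res}
\E_{t-1}N_j=Np_j,\qquad \Var_{t-1}\Big(\sum_jN_jf_j\Big)\le KN\sum_jp_jf_j^2 .
\end{equation}
Given the ancestors, proceed independently for each $n$. If $A^n=i$, draw $x=X_t^n$ from $q_t(X_{t-1}^i,\cdot)$ and set
\[
\omega_t^n=\frac{W_{t-1}^i\,m_t(X_{t-1}^i,x)G_t(x)}{p_i\,q_t(X_{t-1}^i,x)}.
\]
Then form the row $B_t(n,\cdot)$ by one of the rules below. Here $\tilde N\ge2$ is fixed, and ``the chain'' is the independent Metropolis--Hastings chain with target $P_x$, proposal $W_{t-1}$ and starting point $i$.
\begin{itemize}
\item Genealogy tracking: $\delta_i$.
\item FFBS: $P_x$.
\item PaRIS: the empirical measure of $\tilde N$ independent draws from $P_x$.
\item IMH: the law of the chain after $\tilde N-1$ steps.
\item IMHP: the empirical measure of the first $\tilde N$ states of the chain, including $i$.
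\end{itemize}

\begin{prop}\label{prop:aux}
This algorithm satisfies Assumption~\ref{as:algo}. The pair $(t-1,t)$ is splitting whenever step $t$ uses FFBS, PaRIS, IMH or IMHP.
\end{prop}

Multinomial, residual and stratified resampling satisfy \eqref{eq:res}, because their ancestors are conditionally independent. Systematic resampling in an arbitrary order does not (Douc et al., 2005). By \emph{shuffled} systematic resampling we mean systematic resampling applied after a uniform random permutation of the particles. This design is classical in survey sampling (Hartley and Rao, 1962). We need only the following auxiliary bound, which we prove for completeness. It gives \eqref{eq:res} whenever $Np_j$ is bounded below.

\begin{lem}\label{lem:syst}
Shuffled systematic resampling satisfies $\Var_{t-1}(\sum_jN_jf_j)\le3\sum_jf_j^2$.
\end{lem}

\subsection{Particles coupled in pairs}\label{sec:pairs}

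For intractable densities, DC also propose an algorithm that keeps both outcomes of each coupling (their Algorithm 9), and give no guarantee for it. We treat the version with random pairing.

Let $N$ be even. Resample with $p=W_{t-1}$ by a scheme satisfying \eqref{eq:res}, and match the offspring uniformly at random. Independently for each pair, move its two members by a locally successful coupling of their kernels $M_t$, and set $\omega_t^n=G_t(X_t^n)$. If they meet, both rows are uniform on the two ancestors. Otherwise each row is concentrated on its own ancestor.

\begin{prop}\label{prop:pairs}
This algorithm satisfies Assumption~\ref{as:algo}, and every pair $(t-1,t)$ is splitting.
\end{prop}

\subsection{Gaussian autoregressions}\label{sec:gauss}

On $\R^d$, let $X_0$ be Gaussian and
\begin{equation}\label{eq:AR}
X_t=\Phi_t(X_{t-1})+\eta_t,\qquad \eta_t\sim\mathcal N(0,\Sigma),\qquad |\Phi_t(x)|\le\gamma|x|+\gamma',
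\end{equation}
where $\Sigma$ is positive definite, $|\cdot|$ is any norm, and $\gamma<1$. Suppose that, uniformly in $t$, the potentials are bounded above, and bounded away from zero on each compact set.

This class contains every linear Gaussian model whose transition matrix has spectral radius less than one, for any observation matrix and any bounded observation sequence. It also contains the usual stochastic volatility model when $|y_t|$ stays in a compact subset of $(0,\infty)$.

\begin{prop}\label{prop:tight}
Such a model satisfies Assumption~\ref{as:model} with $v(x)=e^{|x|}$. Assumption~\ref{as:tight} holds for the algorithms of Sections~\ref{sec:iid}--\ref{sec:pairs} with the bootstrap choice of $p$ and $q_t$, under multinomial, residual or stratified resampling.
\end{prop}

With this $v$, every function of polynomial growth has a finite norm $\|\cdot\|_v$. In a strongly mixing model, all the weights above are bounded above and away from zero, so Assumption~\ref{as:tight} is trivial and Lemma~\ref{lem:syst} gives \eqref{eq:res}. Combining the propositions yields the following.

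\begin{corollary}\label{cor:all}
Consider one of the following algorithms:
\begin{itemize}
\item the framework of DC, with \eqref{eq:avg} holding at least once in every $k$ steps;
\item Section~\ref{sec:aux}, with FFBS, PaRIS, IMH or IMHP used at least once in every $k$ steps;
\item the coupled pairs of Section~\ref{sec:pairs}.
\end{itemize}
Then \eqref{eq:main} holds on-line and off-line, with $C$ independent of $N$ and $T$, in both of these cases:
\begin{enumerate}
\item[(i)] the model is strongly mixing, and resampling is multinomial, residual, stratified or shuffled systematic;
\item[(ii)] the model is \eqref{eq:AR} with potentials as above, $p$ and $q_t$ are the bootstrap ones, and resampling is multinomial, residual or stratified.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

\subsection{Practical recommendations}

DC recommend the MCMC smoother as the default. Corollary~\ref{cor:all} supports this advice in Gaussian models and with stratified or residual resampling. One move per particle has deterministic cost $O(N)$ per step. It gives a time-uniform error for marginals, and a bounded error for additive functions once $N$ is of order $T$.

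\subsection{Further directions}

We do not treat systematic resampling without shuffling, nor the Hilbert-sorted pairing that DC use in their experiments. On non-compact spaces, we have verified the assumptions only for bootstrap moves and conditionally independent ancestors. The uniformity in Assumption~\ref{as:model} excludes unbounded observation sequences in Gaussian models. Finally, we have not tried to obtain useful values of the constants.

\appendix
\renewcommand{\appendixname}{Supplement}

\section{Proofs}

The letters $c,C$ denote positive constants that depend only on the constants in the assumptions and may change from line to line. A subscript, as in $c_r$, shows a further dependence. We write $u=\sqrt v$, $\|\cdot\|_p$ for the $L^p(\P)$ norm, and $\osc f=\max_jf_j-\min_jf_j$.

\subsection{Estimates on the model}

Define
\[
h_t=\frac{Q_{t:T}1}{\inf_{\Cs_K}Q_{t:T}1},\qquad z_t=\inf_{\Cs_K}Q_th_t,\qquad \bar Q_t=Q_t/z_t .
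\]
Then $h_T=1$ and $\bar Q_th_t=h_{t-1}$. Let $\bar Q_{s:t}$ and $\bar Z_{s:t}$ be $Q_{s:t}$ and $Z_{s:t}$ divided by $z_{s+1}\cdots z_t$.

\begin{lem}\label{lem:h}
Under Assumption~\ref{as:model}, there are constants $C_h,D\ge1$ such that
\[
c\le z_t\le C,\qquad h_t\le C_hv^{1/4},\qquad h_t\ge c_r\text{ on }\Cs_r,
\]
and, for $\alpha\in\{1/2,1\}$ and $s\le t$,
\begin{equation}\label{eq:drift}
\bar Q_{s:t}v^\alpha\le4^{-(t-s)}v^\alpha+Dh_s .
\end{equation}
\end{lem}

\begin{proof}
For $R\ge K$ we have $z_t\ge a_R^2\lambda(h_t\ind_{\Cs_R})$. As $h_t\ge1$ on $\Cs_K$, this gives $z_t\ge z_*:=a_K^2/K$. For $0<\alpha\le1$, H\"older's inequality gives $Q_tv^\alpha\le K(Q_tv)^\alpha$. This is at most $K^3v^\alpha$ everywhere, and at most $K\delta_r^\alpha v^\alpha$ outside $\Cs_r$.

Let $H_t=\sup h_t/v^{1/4}$, and choose $r$ with $K\delta_r^{1/4}\le z_*/2$. Outside $\Cs_r$ we get $h_{t-1}\le H_tv^{1/4}/2$. On $\Cs_r$, we split the integral according to $\Cs_R$:
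\[
h_{t-1}\le\frac{K^2\lambda(h_t\ind_{\Cs_R})}{z_t}+\frac{H_tR^{-3/4}Q_tv}{z_*}
\le\frac{K^2}{a_R^2}+\frac{K^2rR^{-3/4}}{z_*}H_t .
\]
For a large fixed $R$, it follows that $H_{t-1}\le H_t/2+K^2/a_R^2$. Since $H_T\le1$, the $H_t$ are bounded. Hence $z_t\le C$, and $h_{t-1}\ge a_r^2/(Kz_t)$ on $\Cs_r$ for $r\ge K$.

Finally, $\bar Q_tv^\alpha\le v^\alpha/4$ outside a fixed sublevel set, and $\bar Q_tv^\alpha\le Ch_{t-1}$ on it. Iterating gives \eqref{eq:drift}.
\end{proof}

Under $\Q_T$, the trajectory is a Markov chain. Its initial law is proportional to $G_0h_0\,\dd\mathbb M_0$, and its kernels are $\tilde M_t(x,\dd x')=\bar Q_t(x,\dd x')h_t(x')/h_{t-1}(x)$.

\begin{lem}\label{lem:forget}
Under Assumption~\ref{as:model}, $\E_{\Q_T}[v(X_t)^{3/4}]\le C$. Moreover, there is $\rho_0<1$ with the following property. Let $|\psi(x,x')|\le(v(x)\vee v(x'))^{1/8}$, and for $t<s$ let $F_t(x)$ be the expectation of $\psi(X_{s-1},X_s)$ for this chain started from $X_t=x$. Then
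\[
h_t\,\big|F_t-\E_{\Q_T}\psi(X_{s-1},X_s)\big|\le C\rho_0^{s-t}u .
\]
\end{lem}

\begin{proof}
By \eqref{eq:drift}, $\tilde M_t(v^\alpha/h_t)\le\frac14v^\alpha/h_{t-1}+D$. Also $\mathbb M_0(G_0h_0)\ge c$, because $\mathbb M_0(\Cs_{2K})\ge1/2$. Hence $\E_{\Q_T}[(v/h_t)(X_t)]\le C$, and the first claim follows from $v^{3/4}\le C_hv/h_t$.

Put $V_t=u/h_t\ge v^{1/4}/C_h$ and $\bar V_t(x,y)=V_t(x)+V_t(y)$. If $\bar V_{t-1}(x,y)<16D$, then $x$ and $y$ lie in a fixed sublevel set of $v$. Both $\tilde M_t(x,\cdot)$ and $\tilde M_t(y,\cdot)$ then dominate $c\lambda(\cdot\cap\Cs_K)$, so they can be coupled to meet with probability at least some constant $\chi\in(0,1)$.

Let $b=\chi/(4D)$, and suppose that $|F_t(x)-F_t(y)|\le\Lambda(1+b\bar V_t(x,y))$ for all $x,y$. For any coupling $(X',Y')$ of the two transitions,
\[
|F_{t-1}(x)-F_{t-1}(y)|\le\Lambda\big\{\P(X'\ne Y')+\chi/2+b\bar V_{t-1}(x,y)/4\big\}.
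\]
Either we can arrange $\P(X'\ne Y')\le1-\chi$, or $b\bar V_{t-1}(x,y)/4\ge\chi$. In both cases the right-hand side is at most $(1-\chi/2)\Lambda(1+b\bar V_{t-1}(x,y))$.

To start the recursion, note that $h_{s-1}|F_{s-1}|\le C_hv^{1/8}\bar Q_sv^{3/8}\le Cu$, so that $\Lambda\le C$ at time $s-1$. Iterate down to time $t$, integrate $y$ against the law of $X_t$ under $\Q_T$, and multiply by $h_t(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (general stability theorem)}

We first record some consequences of the assumptions. Iterating Assumption~\ref{as:algo}(a) gives, for $s\le t$ and $\F_s$-measurable $g\ge0$,
\begin{equation}\label{eq:unb}
\E_s\Big[\bar Z_{s:t}\sum_{n,j}W_t^nB_{s:t}(n,j)g(j,X_t^n)\Big]=\sum_jW_s^j\int\bar Q_{s:t}(X_s^j,\dd x)g(j,x).
\end{equation}
On $\Omega_t$ we have $\mu_t(\Cs_{2K})\ge1/2$, and hence $c\le\mu_t(h_t\ind_{\Cs_{2K}})\le\mu_t(h_t)\le C$. On $\Omega_{t-1}$ we have $\Gamma_t1\ge c$, $c\le\Gamma_th_t\le C$ and $\Gamma_tv\le C$. Therefore the ratio
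\[
\xi_t=\Gamma_t^Nh_t/\Gamma_th_t=\ell_t\,\mu_t(h_t)/\Gamma_th_t
\]
satisfies, for some $c_0\in(0,1)$,
\begin{equation}\label{eq:xi}
\E_{t-1}\xi_t=1,\qquad \Var_{t-1}\xi_t\le C/N\ \text{ on }\Omega_{t-1},\qquad \xi_t\ge c_0\ \text{ on }\Omega_{t-1}\cap\Omega_t .
\end{equation}

For a constant $\beta\in(0,1/(2D)]$, chosen in the next lemma, define the \emph{energy} of $f\in\R^N$ at time $t$ by
\[
\En_t(f)=\min_\theta\sum_jW_t^j\,w_t(X_t^j)(f_j-\theta)^2,\qquad w_t=h_t+\beta u .
\]
Note that $\beta u\le w_t\le(C_h+1)u$.

\begin{lem}\label{lem:contract}
There are constants $\beta$ and $N_0$ such that the following holds for $N\ge N_0$, $t\le t'$ and $\F_t$-measurable $f$. We always have
\[
\E_t[\bar Z_{t:t'}\En_{t'}(B_{t:t'}f)]\le2\En_t(f).
\]
If $(t,\tau)$ is splitting for some $\tau\le t'$, then on $\Omega_t$ the factor $2$ can be replaced by $1-\beta D/2$.
\end{lem}

\begin{proof}
We may assume $t<t'$. Put $\pi_j=W_t^jw_t(X_t^j)$. Subtracting a constant from $f$, assume $\sum_j\pi_jf_j=0$, so that $\En:=\En_t(f)=\sum_j\pi_jf_j^2$.

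Let $t<\tau\le t'$ and $\phi=\bar Q_{\tau:t'}w_{t'}\ge h_\tau$. Jensen's inequality for the rows of $B_{\tau:t'}$, and two applications of \eqref{eq:unb}, give
\begin{align}
\E_t[\bar Z_{t:t'}\En_{t'}(B_{t:t'}f)]
&\le\E_t\Big[\bar Z_{t:\tau}\sum_nW_\tau^n\phi(X_\tau^n)(B_{t:\tau}f)_n^2\Big]\notag\\
&\le\sum_jW_t^j\,(\bar Q_{t:t'}w_{t'})(X_t^j)f_j^2-\mathcal D,\label{eq:balance}
\end{align}
where
\[
\mathcal D=\E_t\Big[\bar Z_{t:\tau}\sum_nW_\tau^nh_\tau(X_\tau^n)\,\V\big(B_{t:\tau}(n,\cdot),f\big)\Big].
\]
By \eqref{eq:drift}, $\bar Q_{t:t'}w_{t'}\le(1+\beta D)h_t+\beta u/4$. This proves the first claim.

Now let $(t,\tau)$ be splitting, and work on $\Omega_t$. For $R\ge2K$ we have $\pi(\Is_R)\ge c$ and $\pi(\Is_R^c)\le(C_h+1)K/\sqrt R$. Fix $R$, independently of $\beta$, so large that $\pi(\Is_R^c)\le\pi(\Is_R)/4$ and $u\ge8Dh_t$ outside $\Cs_R$. The latter property and $\beta D\le1/2$ give
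\[
\bar Q_{t:t'}w_{t'}\le(1-\beta D)w_t+2\beta D\,w_t\ind_{\Cs_R}.
\]
Since $\sum_{\Is_R}\pi_jf_j=-\sum_{\Is_R^c}\pi_jf_j$, the Cauchy--Schwarz inequality gives
\[
\sum_{\Is_R}\pi_jf_j^2=\V_R(\pi,f)+\frac{(\sum_{\Is_R}\pi_jf_j)^2}{\pi(\Is_R)}
\le(C_h+1)\sqrt R\,\V_R(W_t,f)+\frac{\En}4 .
\]
Thus \eqref{eq:balance} is at most
\begin{equation}\label{eq:almost}
(1-\beta D/2)\,\En+2\beta D(C_h+1)\sqrt R\,\V_R(W_t,f)-\mathcal D .
\end{equation}

It remains to bound $\mathcal D$ from below. Only splitting pairs with $\tau-t\le k$ occur in Assumption~\ref{as:split}, and the lemma is understood for those. Take $N_0\ge1/\varepsilon_R$, and let $\theta$ attain the minimum in $\V_R(W_t,f)$. By \eqref{eq:unb}, the rows with $X_\tau^n\notin\Cs_{R'}$ contribute to the left-hand side of \eqref{eq:split}, with $r=R$, at most
\[
\sum_{j\in\Is_R}W_t^j\,Q_{t:\tau}(X_t^j,\Cs_{R'}^c)(f_j-\theta)^2\le\frac{K^{2k}R}{R'}\,\V_R(W_t,f).
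\]
With $R'=2K^{2k}R/\varepsilon_R$, the other rows contribute at least $\varepsilon_R\V_R(W_t,f)/2$. For these rows $h_\tau(X_\tau^n)\ge c_{R'}$. Moreover $\V\ge\V_R$ and $\bar Z_{t:\tau}\ge cZ_{t:\tau}$. Hence $\mathcal D\ge c\,\V_R(W_t,f)$, with $c$ independent of $\beta$. For small $\beta$, the last two terms of \eqref{eq:almost} therefore have a non-positive sum.
\end{proof}

From now on $\beta$ is fixed. For an $\F_{t-1}$-measurable function $g$, put
\[
\Delta_t(g)=\frac{\Gamma_t^N(h_tg)}{\Gamma_t^Nh_t}-\frac{\Gamma_t(h_tg)}{\Gamma_th_t},\qquad
\sigma_t(g)^2=\E\Big[\ind_{\Omega_{t-1}}\min_\theta\Gamma_t\big(h_t^2(g-\theta)^2\big)\Big].
\]

\begin{lem}\label{lem:step}
If $|g|\le\sqrt N$, then
\[
\|\Delta_t(g)\|_2\le\frac C{\sqrt N}\big(\sigma_t(g)+N^{-1/2}\big),\qquad
\|\E_{t-1}\Delta_t(g)\|_2\le\frac CN\big(\sigma_t(g)+N^{-1/2}\big).
\]
\end{lem}

\begin{proof}
Write $\Delta=\Delta_t(g)$, $\bar g=\Gamma_t(h_tg)/\Gamma_th_t$ and $\zeta=\Gamma_t^N(h_t(g-\bar g))/\Gamma_th_t$. Then $\Delta=\zeta/\xi_t$, $\E_{t-1}\zeta=0$ and $|\Delta|\le2\sqrt N$.

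On $\Omega_{t-1}$, the Cauchy--Schwarz inequality gives $(\bar g-\theta)^2\le C\Gamma_t(h_t^2(g-\theta)^2)$ for every $\theta$, and $\Gamma_th_t^2\le C$. So Assumption~\ref{as:algo}(b) yields $\E[\zeta^2\ind_{\Omega_{t-1}}]\le C\sigma_t(g)^2/N$. By \eqref{eq:xi} and Assumption~\ref{as:tight},
\[
\E\Delta^2\le C\sigma_t(g)^2/N+8KN^{-3},
\]
which gives the first bound.

Next, $\E_{t-1}\Delta=\E_{t-1}[\Delta(1-\xi_t)]$. On $\Omega_{t-1}$, this is at most $CN^{-1/2}(\E_{t-1}\Delta^2)^{1/2}$ in absolute value. Hence $\|\E_{t-1}\Delta\|_2\le CN^{-1/2}\|\Delta\|_2+CN^{-3/2}$.
\end{proof}

Call $g$ \emph{admissible at time $s$} if it is $\F_{s-1}$-measurable and
\[
|g(j,x)|\le\sqrt N\wedge\big(v(X_{s-1}^j)\vee v(x)\big)^{1/8},
\]
where $v(X_{-1}^j)=1$. Starting from $g_s=g$, define for $t\ge s$
\[
f_t(n)=\sum_jB_t(n,j)g_t(j,X_t^n),\qquad g_{t+1}(j,x)=f_t(j),\qquad E_t=\frac{\Gamma_t^N(h_tg_t)}{\Gamma_t^Nh_t},
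\]
with $f_0(n)=g(X_0^n)$ if $s=0$. Put $E_{s-1}=\Gamma_s(h_sg)/\Gamma_sh_s$. Since $\bar Q_th_t=h_{t-1}$ and $h_T=1$,
\[
E_t-E_{t-1}=\Delta_t(g_t),\qquad E_T=\E_T\big[g(\I_{s-1},X_s^{\I_s})\big].
\]

\begin{lem}\label{lem:prop}
There are constants $\rho\in(\rho_0,1)$ and $N_0$ such that the following holds for $N\ge N_0$. Put
\[
L=\lceil2\log N/\log(1/\rho)\rceil,\qquad e_d=\rho^d+N^{-1/2}.
\]
For $g$ admissible at time $s$, and $s\le t\le(s+L)\wedge T$,
\begin{equation}\label{eq:decay}
\E[\En_t(f_t)\ind_{\Omega_t}]\le Ce_{t-s}^2,\qquad\sigma_t(g_t)\le Ce_{t-s}.
\end{equation}
If $s+L\le T$, then
\begin{equation}\label{eq:osc}
\|E_T-E_{s+L}\|_2\le\|\osc f_{s+L}\|_2\le C/N .
\end{equation}
In all cases, $\|E_T-E_{s-1}\|_2\le CN^{-1/2}$.
\end{lem}

\begin{proof}
Write $\En_t=\En_t(f_t)$, $\bar Z=\bar Z_{s:t}$, $\Omega_t^*=\Omega_{s-1}\cap\dots\cap\Omega_t$ and
\[
\mathcal M_t=\sum_nW_t^nu(X_t^n)\big(1+f_t(n)^4\big).
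\]
On $\Omega_t$, both $\En_t$ and $\En_t^2$ are at most $C\mathcal M_t$, the latter by the Cauchy--Schwarz inequality. On $\Omega_s$, Jensen's inequality gives $\mathcal M_s\le K\Gamma_s^N(u(1+g^4))$. As $u(x)g(j,x)^4\le v(X_{s-1}^j)+v(x)$, we get $\E[\mathcal M_s\ind_{\Omega_s^*}]\le C$.

We need three bounds. First, $\{s,\dots,t\}$ contains $q=\lfloor(t-s)/k\rfloor$ successive intervals of length $k$, and each contains a splitting pair $(t_i,\tau_i)$. Applying Lemma~\ref{lem:contract} between consecutive terms of $s,t_1,\dots,t_q,t$ gives
\[
\E[\bar Z\En_t\ind_{\Omega_t^*}]\le C(1-\beta D/2)^q .
\]
Second, Jensen's inequality, \eqref{eq:unb} and $\bar Q_{s:t}u\le Cu$ give $\E_s[\bar Z\mathcal M_t]\le C\mathcal M_s$. Hence
\[
\E[\bar Z\En_t^2\ind_{\Omega_t^*}]\le C .
\]
Third, $\bar Z=\xi_{s+1}\cdots\xi_t\,\mu_s(h_s)/\mu_t(h_t)$. Taylor's formula gives
\[
x^{-2}\ind\{x\ge c_0\}\le1-2(x-1)+C(x-1)^2\quad\text{for all }x>0 .
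\]
With \eqref{eq:xi} and successive conditioning, we obtain
\[
\E[\bar Z^{-2}\ind_{\Omega_t^*}]\le C(1+C/N)^{t-s}.
\]

Now $\En_t=(\bar Z\En_t)^{1/3}(\bar Z\En_t^2)^{1/3}(\bar Z^{-2})^{1/3}$. For $N_0$ large and $\rho$ close enough to $1$, H\"older's inequality therefore gives
\begin{equation}\label{eq:geo}
\E[\En_t\ind_{\Omega_t^*}]\le C\rho^{2(t-s)} .
\end{equation}
On $\Omega_t$ we have $\En_t\le CN$, and $\P((\Omega_t^*)^c)\le(L+2)KN^{-4}$. This proves the first part of \eqref{eq:decay}. For $t>s$, the inequality $Q_th_t^2\le Cu\le Cw_{t-1}$ gives $\sigma_t(g_t)^2\le C\E[\En_{t-1}\ind_{\Omega_{t-1}}]$. For $t=s$, admissibility gives $\sigma_s(g)\le C$. This proves the second part.

Let $t=s+L\le T$. Both $E_T$ and $E_t$ are convex combinations of the entries of $f_t$, which gives the first inequality in \eqref{eq:osc}. If $\theta$ attains the minimum in $\En_{t-1}$, then Assumption~\ref{as:algo}(c) and $w_{t-1}\ge\beta$ give
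\[
\E_{t-1}[(\osc f_t)^2]\le4\E_{t-1}\sum_{n,j}B_t(n,j)(f_{t-1}(j)-\theta)^2\le CN\En_{t-1}.
\]
We use this on $\Omega_{t-1}^*$, and $\osc f_t\le2\sqrt N$ on its complement. By \eqref{eq:geo},
\[
\E[(\osc f_t)^2]\le CN\rho^{2L}+C(L+1)N^{-3}\le CN^{-2}.
\]

The last claim follows from \eqref{eq:decay}, \eqref{eq:osc}, Lemma~\ref{lem:step} and $\sum_{d\le L}e_d\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After rescaling, write $\varphi=\sum_sb_s\psi_s$ with $b_s\ge0$ and $\|\psi_s\|_v\le1$. Steps 1 and 2 use only the weaker bound
\begin{equation}\label{eq:eighth}
|\psi_s(x,x')|\le(v(x)\vee v(x'))^{1/8}.
\end{equation}

\emph{Step 1: truncation.} Let $\psi_s'=\psi_s\ind\{|\psi_s|>\sqrt N\}$. Since $(\psi_s')^2\le N^{-3}\psi_s^8$, Assumption~\ref{as:tight} gives
\[
\Big\|\max_{j,n}|\psi_s'(X_{s-1}^j,X_s^n)|\Big\|_2\le C/N .
\]
Since $|\psi_s'|\le|\psi_s|^3/N$, Lemma~\ref{lem:forget} gives $|\Q_T\psi_s'|\le C/N$. Removing the $\psi_s'$ thus changes the error of either estimator by at most $C\sum_sb_s/N$ in $L^2$. So we may assume $|\psi_s|\le\sqrt N$. The theorem is then trivial for $N<N_0$, and we take $N\ge N_0$.

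\emph{Step 2: the on-line estimator.} Fix $s$. The function $g(j,x)=\psi_s(X_{s-1}^j,x)$ is admissible at time $s$, and $E_T=\Q_T^N\psi_s$. For $t<s$, set $g_t(j,x)=F_t(x)$, with $F_t$ as in Lemma~\ref{lem:forget}. Define $E_t$ by the same ratio as before, and put $E_{-1}=\Q_T\psi_s$. By the definition of the $F_t$, this agrees with the earlier definition of $E_{s-1}$, and
\[
E_t-E_{t-1}=\Delta_t(g_t)=:\Delta_{t,s}\quad\text{for all }0\le t\le T .
\]
For $t<s$, Lemma~\ref{lem:forget} gives $\sigma_t(g_t)\le C\rho^{s-t}$. If $s\ge L$, it also gives $|E_{s-L}-\Q_T\psi_s|\le C\rho^L$ on $\Omega_{s-L}$, and so $\|E_{s-L}-\Q_T\psi_s\|_2\le C/N$. Together with Lemmas~\ref{lem:step} and~\ref{lem:prop}, this yields
\[
\Big\|\Q_T^N\psi_s-\Q_T\psi_s-\sum_{t:\,-L<t-s\le L}\Delta_{t,s}\Big\|_2\le\frac CN,
\]
where $t$ ranges over $\{0,\dots,T\}$, and each term of the sum satisfies
\[
\|\Delta_{t,s}\|_2\le\frac{Ce_{|t-s|}}{\sqrt N},\qquad\|\E_{t-1}\Delta_{t,s}\|_2\le\frac{Ce_{|t-s|}}N .
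\]

Multiply by $b_s$ and sum over $s$. The remainders and the conditional means contribute at most $C\sum_sb_s/N$ in $L^2$. The centred terms $\Delta_{t,s}-\E_{t-1}\Delta_{t,s}$ are orthogonal for different $t$. Their weighted sum therefore has second moment at most
\[
\frac CN\sum_t\Big(\sum_{s:\,|t-s|\le L}b_se_{|t-s|}\Big)^2\le\frac CN\sum_sb_s^2,
\]
by Young's convolution inequality. This proves \eqref{eq:main}.

\emph{Step 3: the off-line estimator.} Its mean squared error exceeds the on-line one by $N^{-1}\E[\Var_{\Q_T^N}\varphi]$. Let $\I,\I'$ be two index paths, independent given $\F_T$. Write $\psi_s(\I)$ for the value of $\psi_s$ along $\I$, and put $Y_s=\psi_s(\I)-\psi_s(\I')$. Then
\[
\E[\Var_{\Q_T^N}\varphi]=\frac12\sum_{s,t}b_sb_t\,\E[Y_sY_t].
\]
The function $\psi_s^4$ satisfies \eqref{eq:eighth}. Steps 1 and 2 and Lemma~\ref{lem:forget} thus give $\E[\Q_T^N\psi_s^4]\le C$, so that $\|Y_s\|_4\le C$.

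Fix $s<t$, and let $(f_p)_{p\ge s}$ be the vectors built from $\psi_s$. By the Markov property of the index paths,
\[
\E[Y_sY_t]=\E[YY_t],\qquad Y=f_{t-1}(\I_{t-1})-f_{t-1}(\I'_{t-1}).
\]
As $Y$ is a conditional expectation of $Y_s$, we have $\|Y\|_4\le C$.

If $t>s+L$, then $|Y|\le\osc f_{s+L}$, and \eqref{eq:osc} gives $|\E[YY_t]|\le C/N$.

If $t\le s+L$, let $\theta$ attain the minimum in $\En_{t-1}(f_{t-1})$. The function $\tilde g(j)=1\wedge|f_{t-1}(j)-\theta|$ is admissible at time $t$. The ratio $\Gamma_t(h_t\tilde g)/\Gamma_th_t$ is at most $1$, and on $\Omega_{t-1}$ it is at most $C\En_{t-1}(f_{t-1})^{1/2}$. By \eqref{eq:decay} and the last claim of Lemma~\ref{lem:prop},
\[
\E[1\wedge|Y|]\le2\E[\tilde g(\I_{t-1})]\le Ce_{t-s}.
\]
Since $|Y|\le(1\wedge|Y|)(1+|Y|)$, H\"older's inequality with exponents $2,4,4$ gives $|\E[YY_t]|\le Ce_{t-s}^{1/2}$.

As $\sum_{d\le L}e_d^{1/2}\le C$, we conclude that
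\[
\E[\Var_{\Q_T^N}\varphi]\le C\sum_sb_s^2+\frac CN\Big(\sum_sb_s\Big)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (lower bound)}

Given all particle positions, the matrices $B_t$ are independent and each row has mean $W_{t-1}$. So the conditional mean of $\Q_T^N\varphi$ is $\sum_tb_t\phi(\bar X_t)$, where $\phi(x)=2x/(1+x)$ and $\bar X_t=N^{-1}\sum_nX_t^n$. The target is $\sum_tb_t\phi(1/2)$.

The $\bar X_t$ are i.i.d., with mean $1/2$ and variance $1/(4N)$. On $[0,1]$ we have $\phi'\ge1/2$ and $\phi''\le-1/2$. Therefore
\[
\Var\phi(\bar X_t)\ge\frac1{16N},\qquad\E\phi(\bar X_t)\le\phi(1/2)-\frac1{16N}.
\]
The claim follows from Jensen's inequality and the bias--variance decomposition. \qed

\subsection{Proofs of Propositions~\ref{prop:iid}--\ref{prop:pairs} (kernel properties)}

We use the identity
\begin{equation}\label{eq:pairid}
2\pi(\Is_r)\,\V_r(\pi,f)=\sum_{i,j\in\Is_r}\pi_i\pi_j(f_i-f_j)^2 .
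\end{equation}
Rows have mass one, and $W_t(\Is_r)\ge1/2$ on $\Omega_t$ for $r\ge2K$. So $(t,\tau)$ is splitting if, on $\Omega_t$ and for $N$ larger than a constant depending on $r$,
\begin{equation}\label{eq:crit}
\E_t\Big[Z_{t:\tau}\sum_nW_\tau^nB_{t:\tau}(n,i)B_{t:\tau}(n,j)\Big]\ge c_rW_t^iW_t^j\quad\text{for distinct }i,j\in\Is_r .
\end{equation}
We also note that, at time $t+1$,
\begin{equation}\label{eq:minor}
P_x(j)\ge(a_r/K)W_t^j\quad\text{for }x\in\Cs_r,\ j\in\Is_r .
\end{equation}
The same lower bound holds for the probability that one Metropolis--Hastings step, from any index, ends at $j$.

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
The quantity $\Gamma_t^Ng$ is an average of conditionally i.i.d.\ terms with mean $\Gamma_tg$. By Jensen's inequality, their second moment is at most $K\Gamma_t(g^2)$. Also $\E_{t-1}B_t(n,j)=W_{t-1}^j$. This is Assumption~\ref{as:algo}.

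By exchangeability, the left-hand side of \eqref{eq:crit} with $\tau=t+2$ equals
\[
\E_t\big[\ell_{t+1}G_{t+2}(X_{t+2}^1)B_{t+1}(J,i)B_{t+1}(J',j)\big].
\]
Given $\F_t$ and $X_{t+1}^{1:N}$, the rows of $B_{t+1}$ have FFBS means, and are independent of each other and of $(J,J',X_{t+2}^1)$. By \eqref{eq:minor}, for $R\ge r$ and $c_1>0$ the last display is at least
\[
c_1a_R\Big(\frac{a_R}K\Big)^2W_t^iW_t^j\;\P_t\big(J\ne J',\ \ell_{t+1}\ge c_1,\ X_{t+1}^J,X_{t+1}^{J'},X_{t+2}^1\in\Cs_R\big).
\]
On $\Omega_t$, Chebyshev's inequality gives $\P_t(\ell_{t+1}<c_1)\le C/N$ for a small constant $c_1$. Moreover,
\[
\E_t\big[\mu_{t+1}(v)\ind\{\ell_{t+1}\ge c_1\}\big]\le\Gamma_{t+1}v/c_1\le C .
\]
Given $\F_{t+1}$, the three points have laws $\mu_{t+1}$, $\mu_{t+1}$ and $\mu_{t+1}M_{t+2}$. By Markov's inequality, the probability above is at least $\varepsilon-C/N-C/R$. This gives \eqref{eq:crit} for large $R$ and $N$.

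For ITR, let $\varepsilon_A$ be a lower bound on the probability that the two ancestors differ. Then
\[
\P_{t+1}(J\ne J')\ge c_R\big(\varepsilon_A-2\mu_{t+1}(\Cs_R^c)\big).
\]
We have just seen that $\E_t\mu_{t+1}(\Cs_R^c)\le C/N+C/R$ on $\Omega_t$, and \eqref{eq:avg} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
Let $\kappa_x(i,\cdot)$ be the mean row given $\F_{t-1}$, $A^n=i$ and $X_t^n=x$. For all five rules, $\kappa_x$ leaves $P_x$ invariant:
\begin{equation}\label{eq:inv}
\sum_iW_{t-1}^im_t(X_{t-1}^i,x)\kappa_x(i,j)=W_{t-1}^jm_t(X_{t-1}^j,x).
\end{equation}
Let $\phi_1(i)$ and $\phi_2(i)$ be the first two moments of $\omega_t^n\sum_jB_t(n,j)g(j,X_t^n)$ given $\F_{t-1}$ and $A^n=i$. By \eqref{eq:inv}, $\sum_ip_i\phi_1(i)=\Gamma_tg$, which is part (a) of Assumption~\ref{as:algo}.

Since $\omega_t^n\le K^2$, Jensen's inequality and \eqref{eq:inv} give $\sum_ip_i\phi_2(i)\le K^2\Gamma_t(g^2)$. Conditioning on the ancestors and using \eqref{eq:res},
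\[
\Var_{t-1}(\Gamma_t^Ng)\le\frac KN\sum_ip_i\phi_1(i)^2+\frac1N\sum_ip_i\phi_2(i)\le\frac{(K+1)K^2}N\Gamma_t(g^2).
\]
This is part (b). Part (c) follows from \eqref{eq:inv} and $p_iq_t\le K^2W_{t-1}^im_t$.

To check \eqref{eq:crit} for the pair $(t-1,t)$, write $W=W_{t-1}$, and take distinct $i,j\in\Is_r$ and $X_t^n\in\Cs_r$. By \eqref{eq:minor}, the mean of $B_t(n,i)B_t(n,j)$ given $\F_{t-1}$, $A^n$ and $X_t^n$ is at least
\[
\tfrac12(a_r/K)^2W^iW^j\ \text{ for FFBS, PaRIS and IMH},\qquad
\tilde N^{-2}(a_r/K)\ind\{A^n=i\}W^j\ \text{ for IMHP}.
\]
Moreover,
\[
\E_{t-1}\Big[\frac1N\sum_n\omega_t^n\ind\{A^n=i,\ X_t^n\in\Cs_r\}\Big]=W^iQ_t(X_{t-1}^i,\Cs_r)\ge W^ia_r^2/K .
\]
This settles IMHP. On $\Omega_{t-1}$, the sum of this display over $i\in\Is_r$ is at least $a_r^2/(2K)$, which settles the other three rules.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Whether or not a pair meets, the sum of $\omega_t^n\sum_jB_t(n,j)g(j,X_t^n)$ over its two members equals the sum of $G_t(X_t^n)g(A^n,X_t^n)$. The same is true without the weights. Assumption~\ref{as:algo} therefore follows as for genealogy tracking in the previous proof, with the bound on the variance given the ancestors doubled.

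Work on $\Omega_{t-1}$, and let $\Is_r$ refer to time $t-1$. If a pair with ancestors $i,j\in\Is_r$ meets, both its rows have $\V_r=(f_i-f_j)^2/4$. The pair meets with probability at least $c_r$, and it meets outside $\Cs_R$ with probability at most $Kr/R$. Taking $R$ large, we see that the expectation of $G_t(X_t^n)\ind\{\text{the pair meets}\}$ is at least another constant $c_r$. Since the matching is uniform, the left-hand side of \eqref{eq:split} is at least
\[
c_r\,\E_{t-1}\Big[\frac1{N^2}\sum_{i,j\in\Is_r}N_iN_j(f_i-f_j)^2\Big]=2c_r\,\E_{t-1}[S_0S_2-S_1^2],
\]
where $S_l=N^{-1}\sum_{j\in\Is_r}N_jf_j^l$.

Centre $f$ so that $\E_{t-1}S_1=0$. Then $\E_{t-1}S_2=\V_r(W_{t-1},f)=:V$, and $\E_{t-1}S_0\ge1/2$. By \eqref{eq:res}, and since $W_{t-1}^j\ge a_r/(KN)$ on $\Is_r$,
\[
\E_{t-1}S_1^2\le\frac{KV}N,\qquad\Var_{t-1}S_0\le\frac KN,\qquad
\Var_{t-1}S_2\le\frac KN\sum_{\Is_r}W_{t-1}^jf_j^4\le\frac{K^2V^2}{a_r}.
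\]
Hence $\E_{t-1}[S_0S_2-S_1^2]\ge(1/2-C_rN^{-1/2})V$, which gives \eqref{eq:split}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:syst} (shuffled systematic resampling)}

We work conditionally on $\F_{t-1}$. Put $y_j=Np_j$, and let $s_j$ be the sum of the $y_i$ placed before $j$. With $U$ uniform on $[0,1]$ and $\{\cdot\}$ the fractional part,
\[
N_j-y_j=\{U+s_j\}-\{U+s_j+y_j\}.
\]
Parseval's identity in $U$ gives
\begin{equation}\label{eq:pars}
\Var\Big(\sum_jN_jf_j\Big)=\sum_{l\ne0}\frac1{4\pi^2l^2}\,\E\Big|\sum_jf_j\big(e^{2\pi\mathrm ily_j}-1\big)e^{2\pi\mathrm ils_j}\Big|^2 .
\end{equation}
Fix $l$, and put $\zeta_j=e^{2\pi\mathrm ily_j}$ and $S=\sum_j|\zeta_j-1|^2$. We may assume $S>0$.

Generate the order by i.i.d.\ uniform marks on $[0,1)$, viewed as a circle. As $\sum_jy_j$ is an integer, for $i\ne j$ the difference $s_j-s_i$ equals, modulo one, $y_i$ plus the sum of the $y_n$ whose marks lie inside the arc from $i$ to $j$. The length $x$ of this arc is uniform. Given $x$, each other mark falls in the arc independently with probability $x$. Since $|1-x+x\zeta_n|^2=1-x(1-x)|\zeta_n-1|^2$,
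\[
\big|\E e^{2\pi\mathrm il(s_j-s_i)}\big|\le\int_0^1\prod_{n\ne i,j}|1-x+x\zeta_n|\,\dd x
\le\int_0^1e^{-x(1-x)(S-8)/2}\,\dd x\le\frac{8e}S .
\]
So the expectation in \eqref{eq:pars} is at most
\[
4\sum_jf_j^2+\frac{8e}S\Big(\sum_j|f_j||\zeta_j-1|\Big)^2\le(4+8e)\sum_jf_j^2 .
\]
The coefficients in \eqref{eq:pars} sum to $1/12$, and $(4+8e)/12<3$. \qed

\subsection{Proof of Proposition~\ref{prop:tight} (tightness for Gaussian autoregressions)}

We have $M_tv\le Cv^\gamma$, and Assumption~\ref{as:model} follows. For Assumption~\ref{as:tight}, we show that the filter leaves a good set with super-polynomially small probability, and returns to it in polynomial time. It suffices to treat large $N$. We write $o_N$ for any quantity that is smaller than every power of $1/N$, uniformly in $t$ and $T$.

\emph{Step 1: the farthest particle.} Let $\mathsf R_t=\max_n|X_t^n|$. By \eqref{eq:AR},
\[
\mathsf R_t\le\sum_{p=0}^t\gamma^{t-p}\mathsf N_p,\qquad \mathsf N_0=\mathsf R_0,\qquad\mathsf N_p=\gamma'+\max_n|\eta_p^n|,
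\]
where $\eta_p^n$ is the noise of particle $n$. Each noise is Gaussian, so $\E e^{c\mathsf N_p^2}\le CN$ for a small $c$. By convexity, $\E e^{c\mathsf R_t^2}\le CN$ for a smaller $c$. Hence $\E\max_nv(X_t^n)\le CN$, and for some constant $\alpha_1$,
\begin{equation}\label{eq:max}
\P(\mathsf R_t^2>\alpha_1\log N)\le N^{-4},\qquad\P\Big(\max_nv(X_t^n)>N^{1/4}\Big)=o_N .
\end{equation}

\emph{Step 2: staying in the good set.} Enlarge $D$ so that $\Gamma_0v\le2D\,\Gamma_0h_0$. Let
\[
\mathcal G_t=\{\mu_t(v)\le4D\mu_t(h_t)\},
\]
and let $\mathcal G_{-1}$ be the sure event. Since $\mu_t(h_t)\le C_h\mu_t(v)^{1/4}$, we have $\mu_t(v)\le C$ on $\mathcal G_t$. With \eqref{eq:drift}, it follows that on $\mathcal G_{t-1}$
\[
\Gamma_t1\ge2c_1,\qquad\Gamma_th_t\ge c,\qquad\Gamma_tv\le2D\,\Gamma_th_t\le C,
\]
for some constant $c_1>0$.

For $\phi\in\{1,h_t,v\}$, put $\phi'=\phi\ind\{v\le N^{1/4}\}$. Apply Hoeffding's inequality first to the independent ancestors, and then to the independent moves or pairs of moves. This gives
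\[
\P\big(|\Gamma_t^N\phi'-\Gamma_t\phi'|>N^{-1/8}\big)\le4\exp(-cN^{1/4}).
\]
By \eqref{eq:max}, $\Gamma_t^N\phi'=\Gamma_t^N\phi$ except with probability $o_N$. Also $\Gamma_tv'\le\Gamma_tv$, and $\Gamma_t(\phi-\phi')\le CN^{-3/16}\Gamma_tv$ for $\phi\in\{1,h_t\}$. As $\ell_t=\Gamma_t^N1$ and $\mu_t(v)/\mu_t(h_t)=\Gamma_t^Nv/\Gamma_t^Nh_t$, we conclude that
\begin{equation}\label{eq:stay}
\P\big(\mathcal G_{t-1}\setminus(\mathcal G_t\cap\{\ell_t\ge c_1\})\big)=o_N .
\end{equation}

\emph{Step 3: returning to the good set.} Suppose that $\mathsf R_t^2\le\alpha_1\log N$ and $t<T$. We have
\[
h_t(x)\ge cM_{t+1}(x,\Cs_K)\ge ce^{-C|x|^2}.
\]
So $\mu_t(h_t)\ge N^{-\alpha_2}$ for a constant $\alpha_2$, while $\mu_t(v)\le N$. Choose $n_1=O(\log N)$ with $4^{-n_1}N^{1+\alpha_2}\le D$, and suppose that $t'=t+n_1\le T$. By \eqref{eq:unb} and \eqref{eq:drift},
\[
\E_t[\bar Z_{t:t'}\mu_{t'}(h_{t'})]=\mu_t(h_t),\qquad\E_t[\bar Z_{t:t'}\mu_{t'}(v)]\le2D\mu_t(h_t).
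\]
Outside $\mathcal G_{t'}$ we have $\mu_{t'}(h_{t'})\le\mu_{t'}(v)/(4D)$. Therefore
\[
\E_t\big[\bar Z_{t:t'}\mu_{t'}(h_{t'})\ind_{\mathcal G_{t'}}\big]\ge\mu_t(h_t)/2 .
\]
The integrand is at most $C^{n_1+1}$, because $\ell_p\le K$ and $z_p\ge c$. Hence, for a constant $\alpha_3>0$,
\begin{equation}\label{eq:return}
\P_t(\mathcal G_{t+n_1})\ge N^{-\alpha_3}\quad\text{on }\{\mathsf R_t^2\le\alpha_1\log N\}.
\end{equation}

\emph{Step 4: conclusion.} Put $n_2=\lceil N^{1+\alpha_3}\rceil$, and fix $t$. If $t\le n_1n_2$, summing \eqref{eq:stay} shows that $\mathcal G_t\cap\{\ell_t\ge c_1\}$ fails with probability $o_N$.

Otherwise, let $t_i=t-1-n_1(n_2-i)$ for $0\le i\le n_2$, and let $\chi_i=\ind\{\mathsf R_{t_i}^2\le\alpha_1\log N\}$. By \eqref{eq:max} and Markov's inequality,
\[
\P\Big(\sum_{i<n_2}\chi_i<n_2/2\Big)\le2N^{-4}.
\]
By \eqref{eq:return} and successive conditioning,
\[
\E\prod_{i<n_2}(1-N^{-\alpha_3})^{-\chi_i}\,\ind_{\mathcal G_{t_{i+1}}^c}\le1 .
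\]
So the probability that none of the events $\mathcal G_{t_i}$ occurs is at most $2N^{-4}+e^{-N/2}$. If one of them occurs, then $\mathcal G_t\cap\{\ell_t\ge c_1\}$ holds unless one of at most $n_1n_2+1$ events of the form \eqref{eq:stay} occurs. Thus, in all cases,
\[
\P\big(\mathcal G_t\cap\{\ell_t\ge c_1\}\big)\ge1-CN^{-4}.
\]
This event is contained in $\Omega_t$ once $K$ is large enough. \qed

\end{document}
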